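# FORGETTING OF THE INITIAL CONDITION BY STOCHASTIC APPROXIMATIONS WITH DISCONTINUOUS DYNAMICS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION and ABSTRACT

Many recursive algorithms make a discrete decision about the current datum and then apply a smooth update which depends on that decision. Adaptive quantizers, sign algorithms and on-line clustering are examples. They have the form

$$X_{n+1}=\pi_G\big(X_n+a_nh(X_n,\xi_n)\big),\qquad X_n\in R^r. \tag{1.1}$$

Here $\pi_G(y)$ is a closest point to $y$ in a closed set $G$ (possibly $R^r$), and $h(\cdot,\xi)$ jumps where the decision $Q(\cdot,\xi)$ changes. Kushner [1] showed that the jumps do not harm convergence when conditional expectations of $h(x,\xi_n)$ are smooth in $x$. The limit can still be found from the mean equation $\dot x=\bar h(x)$. See also [2]–[4].

We ask a question which the mean equation does not answer. Start (1.1) from every point of a set $S$, and give all the runs the same noise. *Do they eventually make the same decisions, and how fast do they approach one another?* For the quantizer of [1, Section 5a], this asks whether encoders with different initial scales end up sending the same bits.

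Let $S_n$ be the set of positions at time $n$, let $d_n$ be its diameter, and put $t_n=\sum_{k<n}a_k$. Say that the runs *lock* if $Q(\cdot,\xi_n)$ is constant on $S_n$ for all large $n$. Suppose that $S_n$ shrinks to an interior point $\theta$ of $G$, and that $1/a_{n+1}-1/a_n\to\kappa$. Two Jacobians at $\theta$ are involved: the derivative $A$ of the mean of $h$, and the mean $J$ of the derivative of $h$ between its jumps. They coincide for smooth $h$. Write $s(M)$ for the largest real part of an eigenvalue of $M$.

We assume that $h$ is piecewise smooth, that its jumps fall in a given ball with conditional probability at most proportional to the radius, and that the usual averaging conditions hold. If $s(A)<-\kappa$, and $S$ has an interior which the early steps do not collapse, then

$$\lim_n t_n^{-1}\log d_n=\min\{s(J),-\kappa\}\qquad\text{w.p.1}. \tag{1.2}$$

The runs lock if $s(J)<-\kappa$. If $s(J)>-\kappa$ they do not lock, and $d_n$ has exactly the order $a_n$ in probability. Thus $A$ does not appear in the rate. For $a_n=cn^{-\gamma}$ with $\gamma<1$ we have $\kappa=0$, and the condition on $A$ is just linear stability.

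For the quantizer of [1], with its Gaussian source, we find the rate for every gain $a_n\sim c/n$. Let $\alpha$ be the leak and $\Lambda$ the contribution of the jumps to $|A|$. Unless truncation collapses the runs at the start,

$$d_n=n^{-\operatorname{median}\{c\alpha,\;1,\;c(\alpha+\Lambda)\}+o(1)}\qquad\text{w.p.1}, \tag{1.3}$$

and the runs lock if and only if $c\alpha>1$. At the critical value $c\alpha=1$, arithmetic matters. The gap between two runs is $o(a_n)$ in probability if the jump sizes are incommensurable.

Earlier work on feedback quantizers [5]–[7] concerns stability and the statistics of a single run. Runs on nearly identical data are compared in the stability theory of stochastic gradient descent [8], [9]. For nonsmooth convex losses, the bound of [9] contains a term of order $(\sum_{k<n}a_k^2)^{1/2}$. That term is sharp in high dimension, and it does not decay.

The closest work known to us is that of Gorodetski and Kleptsyn [10], on i.i.d. piecewise translations of a torus with a fixed step and no drift. They show that synchronization is decided by the divergence of an integral, and that it can occur on the circle but not in higher dimensions. Their mechanism, that the time spent at a gap $w$ is of order $1/w$, underlies our Theorem 3 and Example 3. The use of the Borel–Cantelli lemma to keep a tube clear of singularities comes from Pesin theory [11]. We know of no earlier form of (1.2) or (1.3).

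Section 2 proves (1.2). Section 3 treats $r=1$ with $A\ge-\kappa$, Section 4 treats the critical case for staircase dynamics, and Section 5 contains three examples. State dependent noise and limits on $\partial G$ are not treated, nor is the exact rate when $r\ge2$ and $s(A)\ge-\kappa$.

## 2. w.p.1 FORGETTING FOR (1.1)

**Assumptions.** Let $\{\mathcal F_n\}$ be increasing complete $\sigma$-fields, with $\xi_n$ being $\mathcal F_{n+1}$-measurable. Let $E_n,P_n$ denote conditioning on $\mathcal F_n$. We use a regular conditional law of $\xi_n$, so that $\mathcal F_n$-measurable arguments can be substituted below. The set $S$ and all maps are Borel. Stationarity is not assumed, so $h$ can depend on $n$ through $\xi_n$.

Write $h_n(x)=h(x,\xi_n)$ and $Q_n(x)=Q(x,\xi_n)$, and let $X_n(x)$ be the run from $x\in S$. The constant $C$ can change from line to line. A bounded sequence $\{b_n\}$ *averages to* $b$ if, for each $T$,

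$$\max_{m:\ t_m-t_n\le T}\Big|\sum_{k=n}^{m-1}a_k(b_k-b)\Big|\to0\qquad\text{w.p.1 as }n\to\infty .$$

Fix a closed convex neighborhood $B\subset G$ of $\theta$. Let $\chi_n(x,\rho)$ be the indicator of the event that $Q_n$ is not constant on $\{y\in B:|y-\pi_Bx|\le\rho\}$.

**A1.** *$a_n>0$, $a_n\log n\to0$, and $1/a_{n+1}-1/a_n\to\kappa\in[0,\infty)$.*

**A2.** *$Q$ has countably many values, and $h(x,\xi)=h^{Q(x,\xi)}(x,\xi)$. On $B$, each $h^i(\cdot,\xi)$ is continuously differentiable, and $|h^i|$, $|h^i_x|$ and the Lipschitz constant of $h^i_x$ are at most $K$.*

**A3.** *$E_n\chi_n(x,\rho)\le K\rho$ for all $x$ and $\rho>0$.*

**A4.** *There are uniformly bounded $\mathcal F_n$-measurable matrices $A_n$ which average to $A$, and a function $\omega(\cdot)$ with $\omega(0+)=0$, such that*
$$|E_n[h_n(x)-h_n(y)]-A_n(x-y)|\le\omega(\rho)|x-y|\quad\text{if }|x-\theta|,|y-\theta|\le\rho .$$

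**A5.** *The matrices $J_n=h_x^{Q_n(\theta)}(\theta,\xi_n)$ average to $J$.*

Let $\Omega_0$ be the event that $\sup_{x\in S}|X_n(x)-\theta|\to0$. Let $\Omega_1$ be the part of $\Omega_0$ on which, for some rational interior point $x_0$ of $S$, every map $X_n(\cdot)$ is a local diffeomorphism at $x_0$. Lower bounds need such a restriction, since a projection can merge all the runs. Criteria for these events follow the proof. We call $\{Z_n\}$ *tight on* $\Omega$ if $\lim_{M\to\infty}\limsup_nP(\Omega\cap\{Z_n>M\})=0$.

**Theorem 1.** *Assume (A1)–(A5) and $s(A)<-\kappa$.*

*(a) $\{d_n/a_n\}$ is tight on $\Omega_0$.*

*(b) If $s(J)<-\kappa$, the runs lock w.p.1 on $\Omega_0$.*

*(c) If $s(J)>-\kappa$, the runs fail to lock w.p.1 on $\Omega_1$, and $\{a_n/d_n\}$ is tight on $\Omega_1$.*

*(d) For every value of $s(J)$, (1.2) holds w.p.1 on $\Omega_1$.*

**Remark.** The following picture motivates the proof. On the time scale $t_n$, two runs with difference $D$ disagree at a rate of order $|D|/a_n$, and each disagreement changes $D$ by $O(a_n)$. When $|D|/a_n$ is large, the jumps average out and $D$ obeys $A$. When it is small, they are rare and $D$ obeys $J$. Division by $a_n$ adds $\kappa$ to both growth rates.

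**Proof.** Three facts are used repeatedly. First, (A1) gives $t_n\to\infty$ and

$$a_m/a_n=\exp[-(\kappa+o(1))(t_m-t_n)]\quad\text{as } n\to\infty,\text{ uniformly in } m\ge n. \tag{2.1}$$

Second, bounded martingale differences average to $0$, by Azuma's inequality and $a_n\log n\to0$. The third fact is:

**(L)** *Let $G_n\in\mathcal F_n$, and let $P_n(H_n)\ge p>0$ on $G_n$ for large $n$. Then, w.p.1 on $\{G_n\text{ i.o.}\}$, $G_n\cap H_n$ occurs infinitely often.*

To see this, apply Lévy's zero-one law to $\bigcup_{n\ge N}(G_n\cap H_n)$ for each $N$.

The condition $s(A)<-\kappa$ will be used only where stated, since Section 3 needs the other estimates without it. Fix $x_0\in S$ and put

$$X_n=X_n(x_0),\qquad D_n(x)=X_n(x)-X_n,\qquad\rho_n=\min\{1,\sup_S|D_n(x)|\}.$$

On $\Omega_0$, for large $n$, all runs lie in $B$, none is projected, and $\rho_n\le d_n\le2\rho_n$. On $\Omega_1$ it suffices to treat each of the countably many $x_0$ separately. We may therefore suppose there that $X_n$ is interior to $S_n$ for all $n$.

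*Part 1. A block estimate, uniform in the initial condition.* For $\tau\in(0,1]$ let $n_j=\min\{n:t_n\ge j\tau\}$. Write $n=n_j$, $m=n_{j+1}$ and $\rho=\rho_n$. Take $j$ so large that $t_m-t_n\le2\tau$ and $a_k\le2a_n$ in the block. We construct an $\mathcal F_m$-measurable $W_j\ge0$ with

$$E_nW_j\le C_\tau(a_n\rho)^{1/2} \tag{2.2}$$

such that, w.p.1 on $\Omega_0$, for all large $j$ and all $x\in S$,

$$\begin{aligned}|D_m(x)-(I+\tau A)D_n(x)|&\le C\tau^2\rho+W_j,\\ \max_{n\le k\le m}|D_k(x)-D_n(x)|&\le C\tau\rho+W_j .\end{aligned} \tag{2.3}$$

The constant $C$ does not depend on $\tau$.

In the construction, $h_k$ is evaluated at the point of $B$ nearest to its argument. On $\Omega_0$ this changes nothing for large $j$. By (A2),

$$|h_k(y)-h_k(x)|\le g_k(x,u)\equiv Ku+2K\chi_k(x,u)\quad\text{if }|y-x|\le u. \tag{2.4}$$

By (A3), the conditional mean and variance of $g_k(x,u)$ are at most $Cu$. Define

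$$\sigma_n=0,\qquad\sigma_{k+1}=\sigma_k+a_kg_k(X_k,\rho+\sigma_k).$$

Then $E_n\sigma_k\le C\rho$. Let $M^*$ be the maximum modulus, over the block, of the martingale part of $\sigma_k$. Doob's and Gronwall's inequalities give

$$E_n(M^*)^2\le Ca_n\rho,\qquad\sigma_m\le C(\tau\rho+M^*).$$

Fix a finite $\tau$-net in the unit ball, and multiply it by $\rho$ to get a set $Z$. For $z\in Z$ put

$$\Delta_k^z=h_k(X_k+z)-h_k(X_k),\qquad g^z_k=g_k(X_k+z,\tau\rho+\sigma_k).$$

Let $M^z$ and $N^z$ be the block sums of $a_k(\Delta^z_k-E_k\Delta^z_k)$ and of $a_k(g^z_k-E_kg^z_k)$. Since $h$ is bounded, (2.4) gives $E_k|\Delta_k^z|^2\le C\rho$. Hence $M^z$ and $N^z$ have conditional second moments at most $Ca_n\rho$, and

$$W_j=C\Big[M^*+\sum_{z\in Z}(|M^z|+|N^z|)\Big]$$

satisfies (2.2).

On $\Omega_0$, for large $j$, induction and (2.4) give $|D_k(x)-D_n(x)|\le\sigma_k$ for every $x$. This proves the second line of (2.3). Now choose $z\in Z$ within $\tau\rho$ of $D_n(x)$. Then $X_k(x)$ stays within $\tau\rho+\sigma_k$ of $X_k+z$, so

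$$\Big|D_m(x)-D_n(x)-\sum a_k\Delta^z_k\Big|\le\sum a_kg_k^z\le C\tau(\tau\rho+\sigma_m)+|N^z| .$$

By (A4), $\sum a_k\Delta_k^z=M^z+\tau Az+o(\rho)$. The first line of (2.3) follows.

*Part 2. Upper bounds.* Given $b>s(A)$, choose an inner product with $\langle v,Av\rangle\le b\|v\|^2$. Then $\|I+\tau A\|\le1+b\tau+C\tau^2$. Put

$$R_j=a_{n_j}^{-1}\min\{1,\sup_S\|D_{n_j}(x)\|\}.$$

By (2.1) and (2.3), on $\Omega_0$ and for large $j$,

$$\begin{aligned}R_{j+1}&\le(1+(b+\kappa)\tau+C\tau^2)R_j+CW_j/a_{n_j},\\ \max_{n_j\le k\le n_{j+1}}d_k/a_k&\le C(R_j+W_j/a_{n_j}).\end{aligned} \tag{2.5}$$

By (2.2), the conditional mean of $CW_j/a_{n_j}$ is at most $\tau^2R_j+C_\tau$.

Let $\Gamma_{i,j}\in\mathcal F_{n_j}$ be the event that (2.5) holds in blocks $i,\dots,j-1$. The events $\Gamma_i=\bigcap_j\Gamma_{i,j}$ increase, and they cover $\Omega_0$ w.p.1. With $q=1+(b+\kappa)\tau+(C+1)\tau^2$,

$$E[R_{j+1};\Gamma_{i,j+1}]\le qE[R_j;\Gamma_{i,j}]+C_\tau .$$

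Thus the maximum in (2.5) has expectation $O(j\max\{q,1\}^j)$ on $\Gamma_i$. Apply Markov's inequality and the Borel–Cantelli lemma, then let $\tau\to0$ and $b\downarrow s(A)$. This gives

$$\limsup_n t_n^{-1}\log d_n\le\max\{s(A),-\kappa\}\qquad\text{w.p.1 on }\Omega_0. \tag{2.6}$$

If $s(A)<-\kappa$, we can arrange that $q<1$, and then $\sup_nE[d_n/a_n;\Gamma_i]<\infty$. This proves (a). By Fatou's lemma it also gives $\liminf d_n/a_n<\infty$ w.p.1 on $\Omega_0$.

*Part 3. Runs which make the same decisions.* Write $s=s(J)$. Let $V$ be the sum of the real generalized eigenspaces of $J$ whose eigenvalues have real part $s$, and let $V'$ be the sum of the others. Say that a run *follows* $X$ on $[n,m)$ if, for $n\le k<m$, it makes the decision $Q_k(X_k)$ and has $|D_k|\le\eta$.

We claim that for each $\varepsilon>0$ there are constants $\eta>0$ and $C_\varepsilon\ge1$, and a random $N$, finite w.p.1 on $\Omega_0$, with the following property. If $n\ge N$ and a run follows $X$ on $[n,m)$, then

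$$|D_m|\le C_\varepsilon e^{(s+\varepsilon)(t_m-t_n)}|D_n| . \tag{2.7}$$

If also $D_n\in V$, then

$$|D_m|\ge C_\varepsilon^{-1}e^{(s-\varepsilon)(t_m-t_k)}|D_k|,\qquad n\le k\le m. \tag{2.8}$$

Indeed, such a run obeys $D_{k+1}=[I+a_k(\hat J_k+\Theta_k)]D_k$, where $\hat J_k=h_x^{Q_k(X_k)}(X_k,\xi_k)$ and $|\Theta_k|\le K\eta$. We have

$$|\hat J_k-J_k|\le K|X_k-\theta|+2K\chi_k(\theta,|X_k-\theta|).$$

By (A3), the right side averages to $0$ on $\Omega_0$, so $\hat J_k$ averages to $J$ there. Summation by parts and Gronwall's inequality show that, over a stretch of length $t\le T+1$ on the scale $t_n$, the product of the bracketed matrices is within $C_T(\eta+o(1))$ of $e^{Jt}$.

Choose $T$ so large that, for $t\in[T,T+1]$, the matrix $e^{Jt}$

- has norm at most $\frac12e^{(s+\varepsilon)t}$;
- multiplies lengths in $V$ by at least $2e^{(s-\varepsilon)t}$;
- maps the cone $\{|v_{V'}|\le|v_V|\}$ into $\{|v_{V'}|\le\frac12|v_V|\}$.

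For small $\eta$ and large $N$, the products have the same properties without the factors $2$ and $\frac12$. In the second property, we now measure the $V$-component of a vector in the cone. Within a stretch, $|D_k|$ changes by a bounded factor. Iteration gives (2.7) and (2.8).

*Part 4. Locking.* Let $3\varepsilon=-\kappa-s>0$. Fix $M$, and for $k\ge n$ put $r_k=C_\varepsilon Ma_ne^{(s+\varepsilon)(t_k-t_n)}$. For large $n$, (2.1) gives $r_k\le C_\varepsilon Ma_ke^{-\varepsilon(t_k-t_n)}$. So $\sum_kr_k$ is bounded in $n$, and $\max_kr_k\to0$. By (A3), the event

$$H_n=\{\chi_k(X_k,r_k)=0\text{ for all }k\ge n\}$$

has $P_n(H_n)\ge\prod_k(1-Kr_k)\ge p>0$ for large $n$.

Suppose that $n\ge N$ is large, $d_n\le Ma_n$, and $H_n$ occurs. Induction with (2.7) shows that every run has $|D_k|\le r_k$ and follows $X$ for all $k\ge n$. Hence, by (L):

> If $s<-\kappa$, then w.p.1 on $\Omega_0\cap\{\liminf d_n/a_n<\infty\}$ the runs lock and $\limsup t_n^{-1}\log d_n\le s$. $\qquad$ (2.9)

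The last assertion comes from (2.7) with arbitrary $\varepsilon$. With Part 2, this proves (b) and the upper bound in (d).

*Part 5. Lower bounds.* Let $m>n\ge N$, and let $r_n,\dots,r_m\in(0,\eta]$ satisfy $r_l/r_k\le e^{(s-\varepsilon)(t_l-t_k)}$ for $k\le l$. Suppose that $S_n$ contains the closed ball of radius $r_n$ about $X_n$, and that $\chi_k(X_k,r_k)=0$ for $n\le k<m$. Then

$$d_m\ge r_m/C_\varepsilon. \tag{2.10}$$

To prove this, take a unit vector $v\in V$. Start from $X_n+uv$, and force the decisions $Q_k(X_k)$, with each $h^i$ extended by means of $\pi_B$. The resulting differences $D_k$ are continuous in $u$. So there is a $u\in(0,r_n]$ with $\max_k|D_k|/r_k=1$. For this $u$ the forced path is a true run, and it follows $X$. Apply (2.8) at an index $k$ with $|D_k|=r_k$ to get (2.10).

Now let $b<\min\{s,-\kappa\}$. By (2.1), $\sum e^{bt_k}<\infty$. By (A3) and the Borel–Cantelli lemma, $\chi_k(X_k,e^{bt_k})=0$ for all large $k$. On $\Omega_1$, fix a large $n$ and use (2.10) with $\varepsilon=s-b$ and $r_k=ue^{bt_k}$, where $u>0$ is small. This gives

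$$\liminf_n t_n^{-1}\log d_n\ge\min\{s,-\kappa\}\qquad\text{w.p.1 on }\Omega_1, \tag{2.11}$$

which completes (d).

Finally, let $3\varepsilon=s+\kappa>0$. For $u\le1$ use $r_k=ua_ke^{-\varepsilon(t_m-t_k)}$. The ratio condition holds from some index on, by (2.1), and $r_n\to0$ for fixed $n$ as $m\to\infty$. The probability that $\chi_k(X_k,r_k)=1$ for some $k<m$ is at most $K\sum_{k<m}r_k\le Ku/\varepsilon$. Thus (2.10) yields

$$\limsup_mP\big(\Omega_1\cap\{d_m<ua_m/C_\varepsilon\}\big)\le Ku/\varepsilon. \tag{2.12}$$

If the runs locked, we could apply (2.8) to a run with $0\ne D_n\in V$ at a late time $n$. This would give an exponent of at least $s-\varepsilon>-\kappa$, contrary to (2.6) when $s(A)<-\kappa$. This proves (c). Q.E.D.

**Remarks on $\Omega_0$ and $\Omega_1$.** Let $G$ be compact and convex, and let (A1)–(A3) hold with $B=G=S$. Suppose that $h_n(x)$ averages to $\bar h(x)$ for each $x$, and that

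$$(x-\theta)'\bar h(x)<0\quad\text{for }x\ne\theta. \tag{2.13}$$

Then $P(\Omega_0)=1$.

Indeed, $\bar h$ is Lipschitz by (2.4) and (A3). During a block, any run stays within $C\tau$ of some point $z$ of a fixed finite $\tau$-net of $G$. By (2.4), replacing $h_k(X_k(x))$ by $h_k(z)$ changes a block sum by at most $\sum a_kg_k(z,C\tau)\le C\tau^2+o(1)$. Projection does not increase the distance to $\theta$. Hence, for all runs at once,

$$|X_m-\theta|^2-|X_n-\theta|^2\le2\tau(X_n-\theta)'\bar h(X_n)+C\tau^2+o(1).$$

Given $\varepsilon>0$, take $\tau$ small. For large $j$, the right side is then below a negative constant whenever $|X_n-\theta|\ge\varepsilon$. Uniform convergence follows.

Suppose in addition that $I+a_nh^i_x$ is always invertible. By (A3), a given run w.p.1 never lies on a discontinuity. So $\Omega_1$ occurs, up to a null set, whenever the run from some rational interior point avoids $\partial G$. The last display shows that a run started near $\theta$ at a late time does so with probability near one.

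## 3. SMALL GAINS IN ONE DIMENSION

When $A\ge-\kappa$, the mean equation can be too slow to bring the runs within $O(a_n)$ of one another.

**Theorem 2.** *Assume (A1)–(A5), with $r=1$ and $A\ge-\kappa$. The following hold w.p.1 on $\Omega_1$. If $J>-\kappa$, then $t_n^{-1}\log d_n\to A$. If $J<-\kappa$, then either the runs lock and $t_n^{-1}\log d_n\to J$, or $d_n/a_n\to\infty$ and $t_n^{-1}\log d_n\to A$.*

**Proof.** If $J<-\kappa$ and $\liminf d_n/a_n<\infty$, then (2.9) and (2.11) give the first alternative. So we may suppose that $J>-\kappa$ or that $d_n/a_n\to\infty$. In both cases the lower exponent is at least $-\kappa$. By (2.6), the upper exponent is at most $A$. It remains to prove the lower bound when $A>-\kappa$.

Fix a small $\tau$, and put $R_j=\rho_{n_j}/a_{n_j}$. We first show that $\limsup R_j=\infty$. This needs proof only if $J>-\kappa$, so let $3\varepsilon=J+\kappa>0$. By (2.12), $\limsup R_j>0$ w.p.1 on $\Omega_1$. Given $0<u<M$, choose $l$ with $C_\varepsilon^{-1}e^{\varepsilon l\tau}u>2M$, and put $M'=C_\varepsilon Me^{(|J|+\varepsilon)(l\tau+1)}$. By (A3), the event

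$$H_j=\{\chi_k(X_k,M'a_{n_j})=0\text{ for }n_j\le k<n_{j+l}\}$$

has conditional probability bounded away from zero. Suppose that it occurs, with $j$ large and $u\le R_j\le M$. By (2.7), all runs follow $X$ during these $l$ blocks. Since $V$ is the whole line, (2.8) and (2.1) give $R_{j+l}>M$. Now (L) shows that $\limsup R_j=\infty$.

Call block $j$ *good* if $W_j\le\tau^2\rho_{n_j}$. By (2.2), it fails to be good with conditional probability at most $C_\tau R_j^{-1/2}$. By (2.3), in a good block with $j$ large,

$$R_{j+1}\ge qR_j,\qquad\min_{n_j\le k\le n_{j+1}}\rho_k\ge\tfrac12\rho_{n_j},\qquad q=1+(A+\kappa)\tau-C\tau^2>1 .$$

Let $H_i'$ be the event that every block $j\ge i$ with $R_j\ge Mq^{j-i}$ is good. Its complement has conditional probability at most $C_\tau M^{-1/2}\sum_{l\ge0}q^{-l/2}$, which is below $\frac12$ for large $M$. By (L), there are arbitrarily large $i$ for which $R_i\ge M$ and $H_i'$ occurs. For such an $i$, induction shows that all later blocks are good and that $R_j\ge Mq^{j-i}$. Therefore

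$$\liminf t_n^{-1}\log(d_n/a_n)\ge\tau^{-1}\log q.$$

Let $\tau\to0$ along a sequence. Q.E.D.

## 4. THE CRITICAL CASE

When $s(J)=-\kappa$, the smooth part of the dynamics has no exponential effect on $d_n/a_n$. We show that the jumps alone can still bring two runs closer than the order $a_n$. We will use

**A6.** *$r=1$, and for $x\in B$,*
$$h_n(x)=c_n-\alpha x+\sum_{i=1}^L\delta_{i,n}1\{\zeta_n\ge x+\beta_i\},$$
*with $Q_n(x)$ the number of nonzero indicators. The constants $c_n$ are bounded, $\delta_{i,n}\to\delta_i>0$, and $\beta_1<\dots<\beta_L$. Given $\mathcal F_n$, the variable $\zeta_n$ has a density $f_n$ which is uniformly bounded and uniformly Lipschitz on the sets $B+\beta_i$. The set $B$ is compact, and $f_n(\theta+\beta_i)$ averages to $\lambda_i>0$.*

This implies (A2)–(A5), with

$$J=-\alpha,\qquad A=-\alpha-\Lambda,\qquad\Lambda=\sum_i\lambda_i\delta_i .$$

**Theorem 3.** *Assume (A1), (A6) and $\alpha=\kappa$. Let $S$ consist of two points, and let $P(\Omega_0)=1$. If some ratio $\delta_i/\delta_j$ is irrational, then $d_n/a_n\to0$ in probability.*

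**Remark.** The arithmetic condition cannot be dropped. Suppose that $\delta_{i,n}=\delta_i\in\delta\mathbb Z$, that $\alpha>0$, and that $a_n=1/[\alpha(n+n_*)]$ with $n_*\ge2$. Then $(1-\alpha a_n)/a_n=1/a_{n-1}$. While the two runs stay in $B$ and are not projected, $D_n/a_{n-1}$ is therefore constant modulo $\delta$.

**Proof.** Put $U_n=d_n/a_n$. This sequence is tight by Theorem 1(a). Fix $M\ge\max\delta_i$, and define, on $[0,M+1]$,

$$\mathcal Lg(w)=w\sum_i\lambda_i\,[g(|w-\delta_i|)-g(w)].$$

This is a bounded Markov generator, both on continuous functions and on Lipschitz functions. Let $v(t,w)$ be the mean at time $t$ of the corresponding process started at $w$.

*Part 1. $\sup_wv(t,w)\to0$ as $t\to\infty$.* Write $\mathcal L=q(\Pi-I)$ with $\Pi$ a Markov operator, and let $p_k$ be the Poisson weights with mean $qt$. In the supremum norm,

$$\|\mathcal Le^{t\mathcal L}\|\le q\sum_k|p_k-p_{k-1}|\to0.$$

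So any weak limit $\mu$ of the laws at times tending to infinity, from arbitrary starting points, satisfies $\int\mathcal Lg\,d\mu=0$ for all continuous $g$. It suffices to show that $\nu(dw)=w\mu(dw)$ vanishes.

The measure $\nu$ is invariant for the reflected random walk $w\mapsto|w-\delta_i|$, where $i$ is chosen with probability proportional to $\lambda_i$. In the non-lattice case this invariant measure is known and is unique up to a factor (Feller, Knight, Leguesdron; see [12]). We include a short proof.

Put $\hat\nu(z)=\int e^{-zw}d\nu$ and $\phi(z)=\sum\lambda_ie^{-z\delta_i}/\sum\lambda_i$. The choice $g(w)=\cosh zw$ shows that the meromorphic function $\Psi=\hat\nu/(1-\phi)$ is odd. For $\operatorname{Re}z>0$ it is analytic, and

$$|\Psi(z)|\le C(1+1/|\operatorname{Re}z|).$$

By oddness the same is true for $\operatorname{Re}z<0$. By incommensurability, the only zero of $1-\phi$ on the imaginary axis is a simple zero at $0$. So $z\Psi(z)$ is entire and even.

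On $|z|=R$ we have $|z^2+R^2|=2R|\operatorname{Re}z|$. The maximum principle for $(z^2+R^2)z\Psi(z)$ gives $|z\Psi(z)|\le CR$ for $|z|\le R/2$ and $R\ge1$. Hence $z\Psi(z)$ is constant, and $\nu$ has a density proportional to $\sum_i\lambda_i1\{w<\delta_i\}$. But $\int w^{-1}d\nu\le1$, so $\nu=0$.

*Part 2. Comparison with the algorithm.* Fix $T$. For large $m$, let $n$ be the last index with $t_m-t_n\ge T$. Choose $\eta_n\to0$ so that, with probability tending to one, both runs stay within $\eta_n$ of $\theta$ from time $n$ on. Work on $\{U_n\le M\}$, and stop at $m$ or when a run first leaves this neighborhood.

Before stopping, $\zeta_k-\beta_i$ falls between the runs with conditional probability $a_kU_k[f_k(\theta+\beta_i)+o(1)]$. These events are disjoint for different $i$. Since $\alpha=\kappa$, we have $(1-\alpha a_k)a_k/a_{k+1}=1+o(a_k)$. Therefore

$$U_{k+1}=\big|U_k(1+o(a_k))-\delta_i+o(1)\big|$$

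on the $i$th event, and $U_{k+1}=U_k(1+o(a_k))$ otherwise. The error terms have deterministic bounds. In particular $U_k\le M+1$ throughout, if $n$ is large.

The functions $v_k=v(t_m-t_k,\cdot)$ are uniformly Lipschitz, and $v_{k+1}=v_k-a_k\mathcal Lv_k+O(a_k^2)$. Hence

$$E_kv_{k+1}(U_{k+1})-v_k(U_k)=a_k\sum_i[f_k(\theta+\beta_i)-\lambda_i]\,\varphi_{i,k}+o(a_k), \tag{4.1}$$

where $\varphi_{i,k}=U_k[v_k(|U_k-\delta_i|)-v_k(U_k)]$.

The $\varphi_{i,k}$ are bounded. Their total variation in $k$ is at most a constant times one plus the number of disagreements, and this number has bounded mean. Summation by parts and the averaging in (A6) show that the stopped sum of the right side of (4.1) tends to $0$ in probability. It is bounded, so its mean tends to $0$ too.

Since $v\ge0$, $v(0,w)=w$, and $\sup_wv(t,w)$ is nonincreasing in $t$, we obtain

$$\limsup_mP\{U_m>\varepsilon\}\le\limsup_nP\{U_n>M\}+\varepsilon^{-1}\sup_wv(T,w).$$

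Let $T\to\infty$ and then $M\to\infty$. Q.E.D.

## 5. EXAMPLES

**5a. Example 1. The adaptive quantizer with a leak.** Let $\ell_0<\dots<\ell_L$ with $\ell_0<0<\ell_L$, and let $\alpha\ge0$. The symbol $Q$ sent at time $n$ is the number of the thresholds $X_ne^{\beta_i}$ which $|\xi_n|$ reaches. As in [1], the scale is updated by

$$X_{n+1}=X_n^{1-a_n\alpha}(1+a_n\ell_Q),\quad\text{truncated to }[x_\ell,x_u]\subset(0,\infty). \tag{5.1}$$

Take $a_n=c(n+n_*)^{-\gamma}$ with $\frac12<\gamma\le1$, and with $a_0\alpha<1$ and $a_0|\ell_0|<1$. Then $\kappa=0$ for $\gamma<1$, and $\kappa=1/c$ for $\gamma=1$.

Let $\{\xi_n\}$ be a centered stationary Gaussian sequence, and let $\mathcal F_n$ be generated by $\{\xi_k,k<n\}$. Assume that the one step prediction variance is positive and that $\sum_j\|E_0\xi_j\|_2<\infty$. The sampled Gauss–Markov source of [1] has both properties.

In the variable $\log X_n$, (5.1) has the form in (A6), with $\zeta_n=\log|\xi_n|$ and $\delta_i=\ell_i-\ell_{i-1}$. The mean field

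$$\bar h(y)=-\alpha y+\ell_0+\sum_i\delta_iP\{\zeta_0\ge y+\beta_i\}$$

is strictly decreasing. Suppose that its zero $\theta$ is interior to $G=[\log x_\ell,\log x_u]$, and take $S=G$.

With $\mu_n=E_n\xi_n$ and $p$ the density of the prediction error,

$$f_n(z)=e^z[p(e^z-\mu_n)+p(-e^z-\mu_n)].$$

For bounded $z$, this is bounded and Lipschitz in $(z,\mu_n)$. To verify the averaging, we use the mixingale argument of [13]. For a bounded Lipschitz function $b$, write

$$b(\mu_n)-Eb(\mu_n)=\sum_{j\ge0}(E_{n-j}-E_{n-j-1})\,b(\mu_n).$$

For fixed $j$, the terms are martingale differences in $n$. By Gaussian independence, their norms are at most $C\|E_0\xi_j\|_2$. Doob's inequality and $\sum a_n^2<\infty$ show that $\sum a_n[b(\mu_n)-Eb(\mu_n)]$ converges w.p.1.

Thus (A6) holds, with $\lambda_i$ the density of $\zeta_0$ at $\theta+\beta_i$. Also $h_n(y)$ averages to $\bar h(y)$, and (2.13) holds. Hence $P(\Omega_0)=1$, and $P(\Omega_1)\to1$ as $n_*\to\infty$. The conclusions are as follows.

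(i) If $\alpha>\kappa$, then w.p.1 all the encoders eventually send the same symbols. On $\Omega_1$, $d_n=\exp[-(\alpha+o(1))t_n]$.

(ii) If $\alpha\le\kappa$, then w.p.1 on $\Omega_1$ they disagree infinitely often. Indeed, after locking, $d_k$ would be a positive multiple of $\prod_{l<k}(1-\alpha a_l)$, and hence at least a positive multiple of $a_k$. The conditional probability of a disagreement is at least $d_k[f_k(\theta+\beta_1)-o(1)]$. These probabilities would have an infinite sum, contrary to the conditional Borel–Cantelli lemma.

(iii) If $\gamma=1$, then Theorems 1 and 2 give (1.3) on $\Omega_1$, for every $c>0$.

(iv) If $\alpha=\kappa$ and some $\delta_i/\delta_j$ is irrational, then the gap between any two given runs is $o(a_n)$ in probability. This includes the quantizer with no leak and $\gamma<1$.

**5b. Example 2. On-line clustering forgets faster than its mean equation.** Let the $\xi_n$ be independent and uniform on $[0,1]$, and let $S=G=\{0\le x_1\le\dots\le x_r\le1\}$. The midpoints $(x_i+x_{i+1})/2$ divide $[0,1]$ into $r$ cells, and $Q$ is the index of the cell containing $\xi_n$. The coordinate $x_Q$ is moved by $a_n(\xi_n-x_Q)$. Take $a_n=c(n+1)^{-\gamma}$ with $c,\gamma\in(0,1)$.

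Conditions (A1)–(A5) hold, with $\theta_i=(2i-1)/2r$ and $J=-I/r$. Put $w_0=2x_1$, $w_i=x_{i+1}-x_i$ and $w_r=2(1-x_r)$. Then $\bar h_i=(w_i^2-w_{i-1}^2)/8$. Summation by parts gives

$$(x-\theta)'\bar h(x)=-\tfrac18\sum_{i=0}^r{}'\,(w_i-1/r)^2(w_i+1/r),$$

where the prime means that the two end terms are halved. So (2.13) holds. Runs from interior points stay interior, and hence $P(\Omega_1)=1$.

The matrix $A$ has eigenvectors $\{\sin(\pi k(i-\frac12)/r)\}_{i}$ and eigenvalues $-r^{-1}\sin^2(\pi k/2r)$, for $k=1,\dots,r$. The mean equation therefore forgets at the rate $r^{-1}\sin^2(\pi/2r)\sim\pi^2/4r^3$. By Theorem 1, the algorithm locks w.p.1, and it forgets at the rate $1/r$.

**5c. Example 3. The sign algorithm.** Here the conclusion of Theorem 3 fails in every dimension $r\ge2$. Let $G=R^r$ and

$$X_{n+1}=X_n+a_n\phi_n\operatorname{sign}\big(\psi_n-\phi_n'(X_n-\theta)\big),\qquad a_n=c(n+1)^{-\gamma},\quad\tfrac12<\gamma<1.$$

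The sequences $\{\phi_n\}$ and $\{\psi_n\}$ are i.i.d. and independent of each other. The $\phi_n$ are bounded and have a bounded density. The $\psi_n$ have median zero and a bounded, continuous, positive density $p$. Then (A1)–(A5) hold on a ball $B$ about $\theta$, with $J=0$, $\kappa=0$ and $A=-2p(0)E\phi_0\phi_0'$. Each run converges to $\theta$, by the usual supermartingale argument for $|X_n-\theta|^2$.

Let $S$ consist of two distinct points. By Theorem 1(a), $d_n/a_n$ is tight. We show that, for $r\ge2$ and $\varepsilon\le1$,

$$\limsup_nP\{d_n\le\varepsilon a_n\}\le C\varepsilon^{r-1}. \tag{5.2}$$

The difference $D_k$ changes only at a disagreement, and then by $\pm2a_k\phi_k$. Let $u\le1$. A disagreement which leaves $|D_{k+1}|\le ua_k$ requires that $|D_k|\le Ca_k$ and that $\phi_k$ lie in one of two balls of radius $u/2$. Its conditional probability is therefore at most $Ca_ku^r$. In particular, $D_k$ never vanishes. Since $D_k\to0$, there are infinitely many disagreements.

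While both runs are in $B$, a disagreement has conditional probability at least $c_1|D_k|$, for some $c_1>0$. Restrict to the event that both runs stay in $B$ after a fixed time $N$, and consider the last disagreement $k\in[N,n)$. If $d_n\le\varepsilon a_n$, then $|D_{k+1}|/a_k\in(u/2,u]$ for one of the values $u=\varepsilon2^{-l}$, $l\ge0$. For a given $u$, this has probability at most

$$\sum_{k<n}Ca_ku^r\exp[-c_1u(t_n-t_{k+1})/2]\le Cu^{r-1}.$$

Sum over $l$, and let $n\to\infty$ and then $N\to\infty$. This gives (5.2). So two runs of the sign algorithm stay at a distance of exactly the order $a_n$, in probability.

## REFERENCES

1. H. J. Kushner, "An averaging method for stochastic approximations with discontinuous dynamics, constraints, and state dependent noise," LCDS Report 81-12, Brown University, 1981.

2. A. Benveniste, M. Goursat, and G. Ruget, "Analysis of stochastic approximation schemes with discontinuous and dependent forcing terms with applications to data communication algorithms," *IEEE Trans. on Automatic Control*, AC-25, 1980.

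3. G. Fort, E. Moulines, A. Schreck, and M. Vihola, "Convergence of Markovian stochastic approximation with discontinuous dynamics," *SIAM J. on Control and Optimization*, 54, 2016.

4. N. Nguyen and G. Yin, "Stochastic approximation with discontinuous dynamics, differential inclusions, and applications," arXiv:2108.12652.

5. D. J. Goodman and A. Gersho, "Theory of an adaptive quantizer," *IEEE Trans. on Communications*, COM-22, 1974, 1037–1045.

6. J. C. Kieffer, "Stochastic stability for feedback quantization schemes," *IEEE Trans. on Information Theory*, IT-28, 1982, 248–254.

7. S. Yüksel, "On stochastic stability of a class of non-Markovian processes and applications in quantization," arXiv:1612.06988.

8. M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: stability of stochastic gradient descent," *Proc. ICML*, 2016.

9. R. Bassily, V. Feldman, C. Guzmán, and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," arXiv:2006.06914.

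10. A. Gorodetski and V. Kleptsyn, "Synchronization properties of random piecewise isometries," arXiv:1408.1140.

11. A. Katok and J.-M. Strelcyn, *Invariant Manifolds, Entropy and Billiards; Smooth Maps with Singularities*, Lecture Notes in Math. 1222 (Berlin: Springer, 1986).

12. M. Peigné and W. Woess, "Stochastic dynamical systems with weak contractivity properties," arXiv:1005.2265.

13. D. L. McLeish, "A maximal inequality and dependent strong laws," *Ann. Probability*, 3, 1975, 829–839.
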